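# Wave-Informed Matrix Completion Stably Recovers Separated High-Frequency Modes under the Geometric Control Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Physics-informed factorizations are meant to return the physical components of a signal, even where nothing was measured. Wave-informed matrix factorization can be solved to global optimality, and we give a geometric criterion for that optimum to be close to the true wavefield. The setting is a smooth compact domain or manifold of any dimension, with Dirichlet conditions and no infinite-order contact between rays and the boundary. Data are available only on a region $\omega$. Suppose that every ray of geometric optics enters $\omega$ to depth more than $\rho$. Then the wave-informed objective recovers, on the whole domain, every sum of approximate modes whose unknown wavenumbers exceed a geometric threshold and are separated by $c_0/\rho$, where $c_0$ is an absolute constant. The number of modes and their time courses are arbitrary, and one snapshot suffices. With tuned weights, the error is linear in the noise and in the Helmholtz misfit, uniformly in frequency. Conversely, if one ray avoids the closure of $\omega$, no method has such a guarantee. In general, neither the error rate nor the order $1/\rho$ of the separation can be improved.

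---

Physics-informed representation learning rests on the hope that a differential equation can replace data that were never collected. This matters most when part of a structure cannot be instrumented, as is common in structural health monitoring and acoustics. Low-rank models alone are of no use here, because an unobserved location is an entirely missing row of the data matrix.

Tetali, Harley and Haeffele [1, 2] proposed penalizing each spatial factor by its Helmholtz residual, at a wavenumber learned from the data. Using the theory of [3], they showed how to solve the resulting non-convex problem globally. In a one-dimensional experiment they used the penalty to fill in unobserved locations, and they left higher dimensions as future work. Related models have since been applied to plates [4]. These guarantees concern the value of the objective. They do not say whether the optimum is the true field, or where sensors must be placed for it to be so.

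**Paper Contributions and Related Work.** We show that these questions are governed by the *geometric control condition* of Rauch and Taylor [5] and of Bardos, Lebeau and Rauch [6], which requires every ray to meet the sensor region. Under this condition, and for sufficiently high and separated wavenumbers, every near-optimal factorization stably recovers both the field and its components (Theorem 1). If a ray avoids the closure of the region, stable recovery of approximate modes is impossible (Theorem 2). As an application, broadband high-frequency waves with separated branches can be completed without knowing their dispersion relations (Corollary 2).

The closest recovery theory is that of super-resolution [7] and its multi-snapshot version [8]. It treats sums of explicit exponentials. In our setting the mode shapes are not explicit, and in dimension $n$ a short wavenumber interval near $k$ contains on average of order $k^{n-1}$ eigenfunctions. Compressed sensing results for eigenfunction expansions [9, 10] use random samples spread over the whole manifold. Helmholtz reconstruction in [11] uses one known wavenumber, and local recovery on graphs in [12] uses algebraic subspace methods. We know of no earlier frequency-uniform guarantee for convex or factorized recovery of many unknown modes from a fixed subregion of a general domain.

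Control theory shows that a function with spectrum in *one* short interval is stably determined by its restriction to $\omega$ [13, 14]. This does not suffice here. The error of a factorization spreads over all wavenumbers, and its parts can cancel on $\omega$. The penalty prevents this only if cancellation costs more than it saves, so we need an inequality with constant below one. We obtain it from a phase-space weight, supported over $\omega$, whose average along every ray is exactly one.

Several ingredients are borrowed. The dual-certificate strategy follows [7]. Our weight is related to the symbol of the optimal control operator [15]. Localizing spectral filters by finite propagation speed goes back to [16]. The necessity of geometric control follows from classical results [6, 13], and our separation example is of the type used in [17].

## 1 A Model for Wavefield Completion from a Sensor Region

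**Problem Formulation.** Let $M$ be a smooth, compact, connected Riemannian manifold, possibly with boundary. Let $\Delta$ be its Dirichlet Laplacian and $H=\sqrt{-\Delta}$. Write $\Pi_J$ for the spectral projector of $H$ onto a set $J$.

A *field* with $T\ge1$ snapshots is a linear map $Y:\mathbb C^T\to L^2(M)$, that is, a matrix with one row for each point of $M$. We write $\|\cdot\|$ for vector and operator norms, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\langle Z,Y\rangle=\operatorname{Re}\operatorname{tr}Z^*Y$.

We observe $1_\omega Y+E$, where $\omega\subset M$ is nonempty and relatively open, and $E=1_\omega E$ is arbitrary noise. A *factorization* $F=(d_l,x_l,\kappa_l)_l$ is a finite or countable family with $d_l\in\operatorname{Dom}\Delta$, $x_l\in\mathbb C^T$, $\kappa_l\ge0$ and finite cost

$$\Theta(F)=\tfrac12\sum_l\Big(\|x_l\|^2+\|d_l\|^2+\gamma\|(\Delta+\kappa_l^2)d_l\|^2\Big).$$

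Its product is $\hat Y=\sum_l d_lx_l^*$. The objective is

$$\mathcal L(F)=\tfrac12\|1_\omega Y+E-1_\omega\hat Y\|_F^2+\lambda\,\Theta(F).\tag{1}$$

This is the completion objective of [1], with $\Delta$ in place of the second-difference matrix and with $1_\omega$ as the mask. Real factorizations are a special case.

**Rays.** We assume throughout that no geodesic has contact of infinite order with $\partial M$. Let $\mathcal S$ be the compact space of unit covectors over $M$, with each covector at the boundary identified with its mirror image. The generalized geodesic flow $\varphi_t$ is a continuous flow on $\mathcal S$ [18]. A *ray* is the projection to $M$ of a full orbit. Rays reflect at the boundary and may glide along it. Put

$$\omega_\rho=\{p\in M:\operatorname{dist}(p,M\setminus\omega)>\rho\}.$$

We say that $\omega$ has *geometric control with depth $\rho$* if every ray meets $\omega_\rho$. By compactness, if every ray meets $\omega$, then this holds for some $\rho>0$.

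**Separated Wavefields.** A *$(K,s)$-separated field* is a sum $Y=\sum_{j=1}^mY_j$ of nonzero fields with ranges in $\operatorname{Dom}\Delta$, together with wavenumbers satisfying

$$k_1\ge K,\qquad k_{j+1}-k_j\ge s.$$

Write the singular value decomposition of each component as $Y_j=\sum_{i\in G_j}d_i^\circ x_i^{\circ*}$, scaled so that $\|d_i^\circ\|=\|x_i^\circ\|$. Giving these columns the wavenumber $k_j$ defines the true factorization $F^\circ$. Its number of modes $R$, amplitude $W$ and *misfit* $\varepsilon$ are

$$R=\sum_j\operatorname{rank}Y_j,\qquad W=\sum_j\|Y_j\|_*,\qquad \varepsilon^2=\frac1{K^2W}\sum_j\sum_{i\in G_j}\|(\Delta+k_j^2)d_i^\circ\|^2 .$$

Exact modes have $\varepsilon=0$. Modes of a medium perturbed by an unknown bounded potential $q$ have $\varepsilon\le\|q\|_\infty/K$. With $\Gamma=\gamma K^2$, we have $\Theta(F^\circ)=W(1+\Gamma\varepsilon^2/2)$.

To compare factors, and not only products, fix a tolerance $\delta<s/4$. Let $\mathcal N_j=\{l:|\kappa_l-k_j|\le2\delta\}$, and let $\mathcal N_0$ contain the remaining, spurious, columns. Define

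$$\operatorname{Err}(F)=\sum_{j=1}^m\Big\|\sum_{l\in\mathcal N_j}d_lx_l^*-Y_j\Big\|_F+\sum_{l\in\mathcal N_0}\|d_l\|\,\|x_l\|.$$

These norms are taken over all of $M$, and $\|\hat Y-Y\|_F\le\operatorname{Err}(F)$.

## 2 Model Recovery with Geometric Guarantees

Recovery will follow from a dual certificate. This is a field that is supported on the sensor region, takes prescribed values near the true wavenumbers, and has norm below one in every other short spectral window. Throughout, $c_0=1000$. We have not optimized this number.

**Proposition 1.** *Suppose that $\omega$ has geometric control with depth $\rho$. There are constants $\delta\in(0,1/(3\rho)]$, $c_1\in(0,\frac12]$, $K_0\ge4\delta$ and $C$, depending only on $(M,\omega,\rho)$, with the following property. Let $k_1\ge K\ge K_0$ and $k_{j+1}-k_j\ge c_0/\rho$. Put*

$$I_j=[k_j-3\delta,k_j+3\delta],\qquad P_j=\Pi_{I_j},\qquad P=\sum_jP_j.$$

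*For any fields $S_j=P_jS_j$ with $\|S_j\|\le1$, there is a field $Z=1_\omega Z$ such that*

*(a) $P_jZ=S_j$ for every $j$;*

*(b) $\|\Pi_J(I-P)Z\|\le1-c_1$ for every interval $J$ of length at most $2\delta$;*

*(c) $\|\Pi_{[0,K/2+\delta]}Z\|\le\frac12$;*

*(d) $\|Z\|_F^2\le C\sum_j\|S_j\|_F^2$.*

Proofs are given in Section 4. From now on $\delta$ and $K_0$ are those of Proposition 1, and $C$ denotes constants that depend only on $(M,\omega,\rho)$.

**Theorem 1.** *Suppose that $\omega$ has geometric control with depth $\rho$. Let $Y$ be a $(K,c_0/\rho)$-separated field with $K\ge K_0$. Let $\Gamma=\gamma K^2\ge1$, $\lambda>0$ and $\tau\ge0$. Every factorization with $\mathcal L(F)\le\mathcal L(F^\circ)+\tau$ satisfies*

$$\operatorname{Err}(F)\le C\left[W\Big(\Gamma\varepsilon^2+\frac1\Gamma\Big)+R\lambda+\frac{\|E\|_F^2+\tau}{\lambda}\right].\tag{2}$$

*In particular, (2) holds for every factorization within $\tau$ of the global infimum of (1). If $0<\varepsilon\le1$ and $E\ne0$, the choices $\Gamma=1/\varepsilon$, $\lambda=\|E\|_F/\sqrt R$ and $\tau\le\|E\|_F^2$ give*

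$$\|\hat Y-Y\|_F\le\operatorname{Err}(F)\le C\big(\varepsilon W+\sqrt R\,\|E\|_F\big).\tag{3}$$

The constant does not depend on the wavenumbers, the number of modes or the number of snapshots. No randomness or incoherence is assumed, and different components may have identical time courses. The required separation depends on the geometry only through $\rho$.

**Corollary 1.** *Let $\omega$, $Y$ and $\Gamma$ be as in Theorem 1, and consider factorizations with $1_\omega\hat Y=1_\omega Y$.*

*(a) If $\Theta(F)\le\Theta(F^\circ)$, then $\operatorname{Err}(F)\le CW(\Gamma\varepsilon^2+1/\Gamma)$.*

*(b) If $\varepsilon=0$ and $(\Delta+\kappa_l^2)d_l=0$ is imposed on every column, then $F^\circ$ minimizes $\Theta$, and every minimizer has $\hat Y=Y$.*

The next result shows that the geometric hypothesis, the rate and the order of the separation are limits of the problem itself. An *estimator* is any map from data to fields.

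**Theorem 2.**

*(a) Suppose that some ray never meets $\overline\omega$. For every $\varepsilon_0>0$ there are arbitrarily large $k$ and unit vectors $d$ with*

$$\|(\Delta+k^2)d\|\le\varepsilon_0k,\qquad\|1_\omega d\|\le\varepsilon_0.$$

*Hence every estimator has error at least $1$ on some field with $R=T=W=1$ and $K=k$ for which misfit and noise are at most $\varepsilon_0$.*

*(b) Suppose that $M\setminus\omega$ has nonempty interior. There is $c>0$ with the following property. For every $\varepsilon_0\in(0,1]$ and every eigenvalue $k\ge1$ of $H$, there are two fields with $R=T=1$, $W\le2$, wavenumber $K=k$ and misfit at most $\varepsilon_0$ that agree on $\omega$ and are at distance $c\varepsilon_0$. The term $\sqrt R\|E\|_F$ in the bound on $\operatorname{Err}$ is also unavoidable.*

*(c) For every $0<c<\pi$ there are arbitrarily small $\rho$ and regions in $M=[0,\pi]$ with geometric control of depth $\rho$ such that, for every $K$, no estimator achieves $\|\hat Y-Y\|_F=O(\sqrt R\|E\|_F)$ uniformly over $(K,c/\rho)$-separated fields with $\varepsilon=0$.*

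The two theorems decide whether a guarantee of the form (3) exists for every region except in one borderline case: all rays meet $\overline\omega$, but some ray misses $\omega$.

## 3 Results & Discussions

**Sensors along the Edge of a Membrane.** Let $M$ be a bounded Euclidean domain with analytic boundary, and let $\omega$ be the strip of width $2\rho$ along its edge. Every ray reaches the boundary, so Theorem 1 applies, although $\omega$ has volume $O(\rho)$.

On the unit disc, the rim $\{|p|>0.99\}$ has about $2\%$ of the area and permits stable completion of high, separated modes. The inner disc $\{|p|<0.99\}$ has about $98\%$ of the area. It misses the ray that glides along the boundary, so by Theorem 2(a) it permits no such guarantee.

**Waves with Unknown Dispersion.** Broadband waves do not have separated wavenumbers. Guided waves, however, typically have only a few wavenumbers at each temporal frequency [19], and this suffices. Let

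$$u(t)=\sum_{j=1}^me^{it\Omega_j(H)}u_j,\qquad u_j\in\operatorname{Ran}\Pi_{[K,2K]},$$

where the real dispersion relations $\Omega_j$ are unknown. Suppose that $u$ is observed on $\omega\times[-t_0,t_0]$. Fix $g\in C_c^\infty(-1,1)$ with $\|g\|_{L^2}=1$, and form the frequency slices

$$y_\nu=(2\pi t_0)^{-1/2}\int g(t/t_0)e^{-i\nu t}u(t)\,dt .$$

Each slice is known on $\omega$ and has one component for each branch $j$.

**Corollary 2.** *Suppose that $\omega$ has geometric control with depth $\rho$, that $K\ge K_0$, that $|\Omega_j(\xi)-\Omega_j(\xi')|\ge v|\xi-\xi'|$ on $[K,2K]$, and that $vt_0\ge1$. Let $\mathcal B$ be a measurable set of frequencies $\nu$ at which the equations $\Omega_j(k)=\nu$ have solutions $k_j(\nu)\in[K,2K]$ that are $c_0/\rho$-separated. Take $\gamma=vt_0/K^2$, and let $\hat y_\nu$ be any measurable choice of completions of $y_\nu$ as in Corollary 1(a). Then*

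$$\Big(\int_{\mathcal B}\|\hat y_\nu-y_\nu\|^2d\nu\Big)^{1/2}\le\frac{C(1+\|g''\|_{L^2})}{vt_0}\sum_j\|u_j\|.$$

Classical observability reconstructs a wave when its evolution law is known. Here the estimator uses only the spatial operator, the band and a lower bound on the group speed.

**Scope.** Restricting the columns to $\operatorname{Ran}\Pi_{[0,K']}$ turns (1) into a finite matrix problem of the kind solved in [1]. If the true components lie in that space, Theorem 1 applies to its approximate minimizers, with constants independent of $K'$.

The constants $K_0$, $\delta$ and $C$ come from a compactness argument and are not explicit. Some threshold $K_0$ is needed for this estimator. On $[0,\pi]$ with $\omega=[0,\rho')$, the mode $\sin p$ agrees on $\omega$ with $\chi(p/\rho')\sin p$, where $\chi$ is a smooth even cutoff equal to $1$ on $[-1,1]$. The sine coefficients of the latter have $\ell^1$ norm $O(\rho')$, so it is cheaper when $\rho'$ is small.

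Our results concern open sensor regions and a known smooth background medium. They do not cover the ten-sensor, multi-material experiment of [1].

**Conclusions.** For high and separated wavenumbers, geometric control turns the optimization guarantee of wave-informed factorization into a guarantee about the physical field and its components. If a ray stays away from the sensors, no method has such a guarantee. We leave open explicit bounds on $K_0$ and the best value of $c_0$.

## References

[1] H. V. Tetali, J. B. Harley, B. D. Haeffele. Wave-informed matrix factorization with global optimality guarantees. arXiv:2107.09144, 2021.

[2] H. V. Tetali, J. B. Harley, B. D. Haeffele. Wave physics-informed matrix factorizations. *IEEE Trans. Signal Process.* 72, 2024.

[3] B. D. Haeffele, R. Vidal. Structured low-rank matrix factorization: global optimality, algorithms, and applications. *IEEE Trans. Pattern Anal. Mach. Intell.* 42, 2020.

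[4] A. Beck et al. Spatial thickness mapping in heterogeneous plate using wave physics-informed regression. arXiv:2610.00944, 2026.

[5] J. Rauch, M. Taylor. Exponential decay of solutions to hyperbolic equations in bounded domains. *Indiana Univ. Math. J.* 24, 1974.

[6] C. Bardos, G. Lebeau, J. Rauch. Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary. *SIAM J. Control Optim.* 30, 1992.

[7] E. J. Candès, C. Fernandez-Granda. Towards a mathematical theory of super-resolution. *Comm. Pure Appl. Math.* 67, 2014.

[8] Z. Yang, L. Xie. Exact joint sparse frequency recovery via optimization methods. *IEEE Trans. Signal Process.* 64, 2016.

[9] N. Burq, S. Dyatlov, R. Ward, M. Zworski. Weighted eigenfunction estimates with applications to compressed sensing. *SIAM J. Math. Anal.* 44, 2012.

[10] N. Alberti, C. Housholder, A. Iosevich, S. J. Miller, E. A. Palsson. Fourier ratio bounds and sensitivity to sensor placement. arXiv:2611.19755, 2026.

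[11] G. Chardon, A. Cohen, L. Daudet. Sampling and reconstruction of solutions to the Helmholtz equation. arXiv:1301.0237, 2013.

[12] T. Emmrich, M. Juhnke-Kubitzke, S. Kunis. Two subspace methods for frequency sparse graph signals. arXiv:2310.11292, 2023.

[13] K. Ramdani, T. Takahashi, G. Tenenbaum, M. Tucsnak. A spectral approach for the exact observability of infinite-dimensional systems with skew-adjoint generator. *J. Funct. Anal.* 226, 2005.

[14] L. Miller. Controllability cost of conservative systems: resolvent condition and transmutation. *J. Funct. Anal.* 218, 2005.

[15] B. Dehman, G. Lebeau. Analysis of the HUM control operator and exact controllability for semilinear waves in uniform time. *SIAM J. Control Optim.* 48, 2009.

[16] J. Cheeger, M. Gromov, M. Taylor. Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds. *J. Differential Geom.* 17, 1982.

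[17] A. Moitra. Super-resolution, extremal functions and the condition number of Vandermonde matrices. *STOC*, 2015.

[18] R. B. Melrose, J. Sjöstrand. Singularities of boundary value problems I. *Comm. Pure Appl. Math.* 31, 1978.

[19] J. B. Harley, J. M. F. Moura. Sparse recovery of the multimodal and dispersive characteristics of Lamb waves. *J. Acoust. Soc. Am.* 133, 2013.

[20] P. Gérard, É. Leichtnam. Ergodic properties of eigenfunctions for the Dirichlet problem. *Duke Math. J.* 71, 1993.

[21] N. Burq. Mesures semi-classiques et mesures de défaut. *Astérisque* 245, 1997.

[22] J. Galkowski, E. A. Spence, J. Wunsch. Optimal constants in nontrapping resolvent estimates and applications in numerical analysis. *Pure Appl. Anal.* 2, 2020.

[23] M. Zworski. *Semiclassical Analysis.* American Mathematical Society, 2012.

[24] G. Lebeau. Équation des ondes amorties. In *Algebraic and Geometric Methods in Mathematical Physics*, Kluwer, 1996.

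## 4 Supplementary Material

### 4.1 Results Used from the Literature

Embed $M$ in a closed manifold $\tilde M$ of the same dimension, and extend functions on $M$ by zero. Let $\operatorname{Op}_h$ be a semiclassical quantization on $\tilde M$.

**(F1) Invariance of semiclassical measures** ([20, 21], [22, §§3–4]). Let $h\to0$ along a sequence, and let $u_h\in\operatorname{Dom}\Delta$ be unit vectors with $\|(h^2\Delta+1)u_h\|=o(h)$. Along a subsequence, $\langle\operatorname{Op}_h(a)u_h,u_h\rangle\to\int a\,d\mu$ for all real $a\in C_c^\infty(T^*\tilde M)$. Here $\mu$ is a probability measure on the unit covectors over $M$, and its image in $\mathcal S$ is invariant under $\varphi_t$.

**(F2) Positive quantization** (anti-Wick quantization in charts; see [23, Ch. 13]). There are linear maps $\operatorname{Op}_h^+$ from $C_c(T^*\tilde M)$ to operators on $L^2(\tilde M)$ such that $\|\operatorname{Op}_h^+(a)\|\le\sup|a|$, and $\operatorname{Op}_h^+(a)\succeq0$ when $a\ge0$. For smooth $a$, we have $\|\operatorname{Op}^+_{h'}(a)-\operatorname{Op}_h(a)\|\to0$ when $h\to0$ and $h'/h\to1$.

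**(F3) Finite propagation speed.** The function $\cos(tH)u$ is supported within distance $|t|$ of $\operatorname{supp}u$.

**(F4) Observability** (used only for Theorem 2(a)). Call the wave equation observable from $\omega$ if, for some $t_1$, the integral $\int_0^{t_1}\|1_\omega\partial_tw\|^2dt$ is at least a fixed positive multiple of the energy, for every solution $w$. Observability fails if some ray never meets $\overline\omega$ [6, 24]. It holds if there is $c>0$ such that $\|1_\omega d\|\ge c\|d\|$ whenever $d\in\operatorname{Ran}\Pi_J$ and $J$ is an interval of length at most $c$ [13].

### 4.2 Proofs

We begin with two lemmas. The first builds positive operators that are supported in the sensor region but act like the identity on short spectral windows.

**Lemma 1.** *Suppose that every ray meets $\omega_\rho$. There are a constant $C_B\ge1$ and operators $0\preceq B_k\preceq C_BI$ on $L^2(M)$, for $k\ge1$, whose ranges consist of functions vanishing outside $\omega_\rho$, with the following property. For all $\eta,L>0$ there are positive $\delta_*(\eta,L)$ and $K_*(\eta,L)$ such that*

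$$\|\Pi_JB_k\Pi_J-\Pi_J\|\le\eta$$

*whenever $k\ge K_*$ and $J\subset[k-L,k+L]$ is an interval of length at most $\delta_*$.*

*Proof.* Let $b(p)=\min\{1,(\operatorname{dist}(p,M\setminus\omega)-\rho)_+\}$. This function is continuous and is positive exactly on $\omega_\rho$. We also regard it as a function on $\mathcal S$.

The open sets $\{z:\int_{-t_1}^{t_1}b(\varphi_tz)\,dt>0\}$ increase with $t_1$ and cover $\mathcal S$. By compactness, one of them equals $\mathcal S$. For that $t_1$, define the positive continuous functions

$$\beta(z)=\int_{-t_1}^{t_1}b(\varphi_tz)\,dt,\qquad a(z)=\int_{-t_1}^{t_1}\frac{dt}{\beta(\varphi_{-t}z)}.$$

For *every* invariant probability measure $\mu$ on $\mathcal S$,

$$\int ab\,d\mu=\int_{-t_1}^{t_1}\!\int\frac{b(z)}{\beta(\varphi_{-t}z)}\,d\mu\,dt=\int_{-t_1}^{t_1}\!\int\frac{b(\varphi_tz)}{\beta(z)}\,d\mu\,dt=1.\tag{4}$$

Pull $a$ back to the unit covectors over $M$, and extend it to a nonnegative function in $C_c(T^*\tilde M)$. On $L^2(M)$, set

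$$B_k=b^{1/2}\,1_M\operatorname{Op}^+_{1/k}(a)\,1_M\,b^{1/2}.$$

The support property is clear, and (F2) gives positivity and the uniform bound.

Suppose that the last assertion fails for some $\eta,L$. Then there are $k_i\to\infty$, intervals $J_i\subset[k_i-L,k_i+L]$ with $|J_i|\to0$, and unit vectors $u_i\in\operatorname{Ran}\Pi_{J_i}$ with $|\langle B_{k_i}u_i,u_i\rangle-1|>\eta$. Choose $h_i$ with $1/h_i\in J_i$. Then $h_ik_i\to1$, and

$$\|(h_i^2\Delta+1)u_i\|=O(h_i|J_i|)=o(h_i).$$

Apply (F1) and (F2), approximating $a$ and a continuous extension of $b^{1/2}$ uniformly by smooth functions. Along a subsequence, $\langle B_{k_i}u_i,u_i\rangle\to\int ab\,d\mu$ for an invariant probability measure $\mu$. By (4) the limit is $1$, a contradiction. ∎

The second lemma supplies filters that isolate the true wavenumbers and have propagation radius less than $\rho$.

**Lemma 2.** *Let $\Lambda=\{k_1<\dots<k_m\}$ have gaps at least $c_0/\rho$, with $k_1\ge c_0/\rho$. There are nonnegative functions*

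$$f_j(\xi)=\int_{|t|\le3\rho/4}g_j(t)\cos(t\xi)\,dt,\qquad g_j\in L^1,$$

*such that, for all $\xi\ge0$,*

*(i) $f_j(k_i)=1_{i=j}$;*

*(ii) $\sum_jf_j(\xi)\le1-\frac1{200}\min\{1,\rho^2\operatorname{dist}(\xi,\Lambda)^2\}$;*

*(iii) $f_j(\xi)+|f_j'(\xi)|\le C_\rho(1+|\xi-k_j|)^{-2}$, where $C_\rho$ depends only on $\rho$.*

*Proof.* By scaling, assume $\rho=1$. The set of nodes $\Lambda\cup(-\Lambda)$ is $s$-separated with $s=1000$. Let $\sigma(y)=(\sin y/y)^2$. Its Fourier transform is integrable and supported in $[-2,2]$, and

$$\sigma(y)\le\min\{y^{-2},(1+y^2/3)^{-1}\}.$$

The symmetric matrix $\big(\sigma(3(q-q')/s)\big)_{q,q'}$, indexed by the nodes, has unit diagonal. Its off-diagonal row sums are at most $2\sum_{i\ge1}(3i)^{-2}<\frac12$. So for each node $q$ there is a unique combination

$$\phi_q(\xi)=\sum_{q'}\alpha_{q'}\,\sigma\big(3(\xi-q')/s\big)$$

that equals $1$ at $q$ and $0$ at the other nodes. Moreover $|\phi_q|\le\sum|\alpha_{q'}|\le2$. Put

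$$Q_q(\xi)=\phi_q(\xi)^2\phi_q(2q-\xi)^2,\qquad \Phi_q(\xi)=Q_q(\xi)\,\sigma\big((\xi-q)/4\big).$$

Then $0\le Q_q\le16$, and the Fourier transform of $Q_q$ is supported in $[-24/s,24/s]$. At every node $q'$ we have $Q_q(q')=1_{q=q'}$ and $Q_q'(q')=0$; at $q'=q$ the derivative vanishes by symmetry. Bernstein's inequality gives $|Q_q''|\le16(24/s)^2\le\frac1{100}$. Hence

$$Q_q(\xi)\le1_{q=q'}+(\xi-q')^2/200\qquad\text{for all nodes }q,q'.$$

Let $q_0$ be a node nearest to $\xi$, and put $y=|\xi-q_0|$. Then

$$\Phi_{q_0}(\xi)\le\frac{1+y^2/200}{1+y^2/48}\le1-\frac{\min\{1,y^2\}}{98}.$$

On each side of $q_0$, the $i$-th node is at distance at least $(i-\frac12)s$ from $\xi$. Therefore

$$\sum_{q\ne q_0}\Phi_q(\xi)\le16\min\{1,y^2\}\cdot\frac{16\pi^2}{s^2}\le\frac{\min\{1,y^2\}}{390}.$$

Set $f_j=\Phi_{k_j}+\Phi_{-k_j}$. Property (i) is immediate, and the last two displays give (ii). Property (iii) follows from the bounds on $Q_q,Q_q'$ and the quadratic decay of $\sigma,\sigma'$.

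By uniqueness, $\phi_{-q}(\xi)=\phi_q(-\xi)$, so $f_j$ is even. Its Fourier transform is integrable and supported in $|t|\le\frac12+\frac{24}s<\frac34$. ∎

**Proof of Proposition 1.** It suffices to consider intervals in $[0,\infty)$. By Lemma 2(iii), there is a function $\psi(t)=C(1+|t|)^{-2}$ such that, for $|J|\le1$ and $\xi_0\in J$,

$$C_B\sup_J|f_j-f_j(\xi_0)|\le|J|\,\psi(\xi_0-k_j),\qquad C_B\sup_Jf_j\le\psi(\xi_0-k_j).\tag{5}$$

By separation, there is $C_1\ge1$, depending only on $C_B$ and $\rho$, such that for all $\xi$ and all $L\ge1$,

$$\sum_j\psi(\xi-k_j)\le C_1,\qquad\sum_{j:\,|k_j-\xi|>L}\psi(\xi-k_j)\le C_1/L.\tag{6}$$

*Constants.* We choose them in the following order. None depends on the $k_j$.

1. Take $\delta_1\le\min\{\frac12,\frac1\rho\}$ with $2C_1\delta_1\le\frac18$ and $2\delta_1\le\delta_*(\frac18,1)$.
2. Put $c_1=\rho^2\delta_1^2/800$, $L=C_1/c_1$ and $\eta=c_1/3$.
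3. Take $\delta\le\delta_1/3$ with $6C_1\delta\le\eta$ and $6\delta\le\delta_*(\eta,L+1)$.
4. Take $K_0$ larger than $1$, $c_0/\rho$, $K_*(\frac18,1)$ and $K_*(\eta,L+1)$. It is increased once more in the proof of (c).

*Construction and (a).* We look for

$$Z=\sum_jf_j(H)B_{k_j}U_j,\qquad U_j=P_jU_j.$$

By Lemmas 1 and 2 and (F3), every such $Z$ is supported in $\omega$. The equations $P_iZ=S_i$ form a linear system in the $U_j$. Its $(i,j)$ block differs from that of the identity by

$$P_i\big(f_j(H)-1_{i=j}\big)B_{k_j}P_j+1_{i=j}\big(P_iB_{k_i}P_i-P_i\big).$$

By (5) and Lemma 1, this has norm at most $6\delta\,\psi(k_i-k_j)+\eta1_{i=j}$. These bounds form a symmetric matrix with row sums at most $2\eta$, so its norm on both $\ell^\infty$ and $\ell^2$ is at most $2\eta$. The Neumann series gives a solution with

$$\max_j\|U_j\|\le\frac1{1-2\eta}\le2,\qquad\sum_j\|U_j\|_F^2\le4\sum_j\|S_j\|_F^2.$$

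*(b), near a true wavenumber.* Suppose that $J\subset J'=[k_i-\delta_1,k_i+\delta_1]$. Then $\Pi_J(I-P)=\Pi_{J\setminus I_i}$. Since $\Pi_{J\setminus I_i}P_i=0$ and $I_i\subset J'$,

$$\|\Pi_{J\setminus I_i}B_{k_i}P_i\|=\|\Pi_{J\setminus I_i}(\Pi_{J'}B_{k_i}\Pi_{J'}-\Pi_{J'})P_i\|\le\tfrac18.$$

Also $0\le f_i\le1$. Applying (5) and (6) at $\xi_0=k_i$ gives $C_B\sum_{j\ne i}\sup_{J'}f_j\le2C_1\delta_1\le\frac18$. Hence $\|\Pi_J(I-P)Z\|\le2(\frac18+\frac18)\le1-c_1$.

*(b), elsewhere.* Otherwise $J$ contains a point $\xi_0$ with $\operatorname{dist}(\xi_0,\Lambda)>\delta_1$. Lemma 2(ii), (5) and (6) give

$$\sum_j\sup_Jf_j\le1-4c_1+\eta.$$

If $|k_j-\xi_0|\le L$, then positivity of $B_{k_j}$ and Lemma 1 yield

$$\|\Pi_JB_{k_j}P_j\|\le\|B_{k_j}^{1/2}\Pi_J\|\,\|B_{k_j}^{1/2}P_j\|\le1+\eta.$$

This step is where the exact normalization (4) is essential. The sum of $C_B\sup_Jf_j$ over the remaining $j$ is at most $C_1/L=c_1$. Therefore

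$$\|\Pi_JZ\|\le\frac{(1+\eta)(1-4c_1+\eta)+c_1}{1-2\eta}\le\frac{1-3c_1+3\eta}{1-2\eta}\le1-c_1.$$

Since $P$ commutes with $\Pi_J$, this proves (b).

*(c).* By Lemma 2(iii) and separation, $\sum_j\sup_{[0,K/2+\delta]}f_j\le C/K$. So (c) holds once $K_0$ is large enough.

*(d).* Let $\xi$ be an eigenvalue of $H$. Since $f_j\ge0$ and $\sum_jf_j(\xi)\le1$, convexity gives

$$\|\Pi_{\{\xi\}}Z\|_F^2\le\sum_j\|\Pi_{\{\xi\}}B_{k_j}U_j\|_F^2.$$

Summing over $\xi$ gives $\|Z\|_F^2\le4C_B^2\sum_j\|S_j\|_F^2$. ∎

We next connect spectral windows to the Helmholtz penalty. For $\kappa\ge0$ define

$$J(\kappa)=\begin{cases}[\kappa-\delta,\kappa+\delta],&\kappa\ge K/2,\\ [0,K/2+\delta],&\kappa<K/2.\end{cases}$$

An interval of length $2\delta$ meets at most one $I_j$. So every certificate from Proposition 1 satisfies

$$\|\Pi_JZ\|\le2\qquad\text{if }|J|\le2\delta\text{ or }J=J(\kappa).\tag{7}$$

**Lemma 3.** *Let $Z$ be a certificate from Proposition 1. Let $(d,x,\kappa)$ be a column with residual $r=\|(\Delta+\kappa^2)d\|$, and let $J\supset J(\kappa)$ be an interval. Then*

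$$\|(I-\Pi_J)dx^*\|_F+|\langle Z,(I-\Pi_J)dx^*\rangle|\le\frac{\gamma r^2}4+\frac{C\|x\|^2}\Gamma.$$

*Proof.* For $\xi\ge0$ outside $J(\kappa)$ we have $|\xi-\kappa|>\delta$ and $|\xi^2-\kappa^2|\ge\frac K2|\xi-\kappa|$. Let $D$ be the function of $H$ equal to $(\kappa^2-\xi^2)^{-1}$ outside $J$ and to $0$ on $J$. Then

$$(I-\Pi_J)d=D(\Delta+\kappa^2)d,\qquad\|D\|\le\frac2{K\delta}.$$

Partition $\{|\xi-\kappa|>\delta\}$ into intervals of length $2\delta$. Orthogonality and (7) give

$$\|DZ\|^2\le\frac4{K^2}\cdot2\sum_{i\ge1}\frac4{(2i-1)^2\delta^2}\le\frac C{K^2}.$$

The left side in the lemma is thus at most $Cr\|x\|/K$. The arithmetic–geometric mean inequality finishes the proof. ∎

**Lemma 4.** *Let $\omega$, $Y$ and $\Gamma$ be as in Theorem 1. For any factorization $F$, put $\Theta=\Theta(F)$, $e_\omega=\|1_\omega(\hat Y-Y)\|_F$ and $\Xi=W(\Gamma\varepsilon^2+1/\Gamma)$. Then*

$$W-\Theta\le C\big(\Xi+\sqrt R\,e_\omega\big),\tag{8}$$

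$$\operatorname{Err}(F)\le C\big((\Theta-W)_++\Xi+\sqrt R\,e_\omega\big).\tag{9}$$

*Proof.* Write $w_l=\frac12(\|d_l\|^2+\|x_l\|^2)$ and $r_l=\|(\Delta+\kappa_l^2)d_l\|$, so that $\Theta=\sum_l(w_l+\gamma r_l^2/2)$.

*First certificate.* Let $V_j=\sum_{i\in G_j}d_i^\circ x_i^{\circ*}/\|d_i^\circ\|^2$, which is a partial isometry. Apply Proposition 1 with $S_j=\Pi_{J(k_j)}V_j$. The resulting $Z$ has $\|Z\|_F\le C\sqrt R$.

For $i\in G_j$, put $A_i=(I-\Pi_{J(k_j)})d_i^\circ x_i^{\circ*}$. Since $\Pi_{J(k_j)}Z=S_j$,

$$\langle Z,d_i^\circ x_i^{\circ*}\rangle=\|d_i^\circ\|^2-\langle V_j,A_i\rangle+\langle Z,A_i\rangle.$$

The matrix $A_i$ has rank at most one, so $|\langle V_j,A_i\rangle|\le\|A_i\|_F$. Summing and using Lemma 3 gives

$$\langle Z,Y\rangle\ge W-C\Xi.\tag{10}$$

For a fitted column, Lemma 3 gives

$$\langle Z,d_lx_l^*\rangle\le\|\Pi_{J(\kappa_l)}Z\|\,w_l+\frac{\gamma r_l^2}4+\frac{C\|x_l\|^2}\Gamma.$$

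There are three cases for the coefficient of $w_l$.

- If $l\in\mathcal N_j$ with $j\ge1$, then $J(\kappa_l)\subset I_j$, and the coefficient is at most $1$ by (a).
- If $l\in\mathcal N_0$ and $\kappa_l\ge K/2$, then $J(\kappa_l)$ is disjoint from every $J(k_j)$. So $\Pi_{J(\kappa_l)}PZ=0$, and the coefficient is at most $1-c_1$ by (b).
- If $\kappa_l<K/2$, the coefficient is at most $\frac12$ by (c).

Consequently $\langle Z,\hat Y\rangle\le\Theta-\mathcal D+C\Theta/\Gamma$, where

$$\mathcal D=c_1\sum_{l\in\mathcal N_0}w_l+\frac\gamma4\sum_lr_l^2.$$

Since $Z$ is supported in $\omega$, we also have $|\langle Z,\hat Y-Y\rangle|\le C\sqrt R\,e_\omega$. Together with (10), this yields

$$0\le\mathcal D\le\Theta-W+C\big(\Theta/\Gamma+\Xi+\sqrt R\,e_\omega\big).\tag{11}$$

Note that $\Theta/\Gamma\le\Xi+(\Theta-W)_+$. If $\Theta\ge W$, then (8) is trivial. Otherwise it follows from (11).

*Second certificate.* Put $X_j=P_j\big(\sum_{l\in\mathcal N_j}d_lx_l^*-Y_j\big)$. Apply Proposition 1 with $S_j'=X_j/\|X_j\|_F$, taken to be zero if $X_j=0$. This gives $Z'$ with $\|Z'\|_F\le C\sqrt R$. Decompose

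$$\hat Y-Y=\sum_jX_j+\sum_j\sum_{l\in\mathcal N_j}(I-P_j)d_lx_l^*-\sum_j\sum_{i\in G_j}(I-P_j)d_i^\circ x_i^{\circ*}+\sum_{l\in\mathcal N_0}d_lx_l^*.$$

Let $A$ range over the rank-one terms of the last three sums. For the first two of these sums, apply Lemma 3 with $J=I_j$. For $l\in\mathcal N_0$, Lemma 3 and (7) give

$$\|A\|_F+|\langle Z',A\rangle|\le3w_l+\frac{\gamma r_l^2}4+\frac{C\|x_l\|^2}\Gamma.$$

Altogether,

$$\sum_A\big(\|A\|_F+|\langle Z',A\rangle|\big)\le C(\mathcal D+\Theta/\Gamma+\Xi).$$

By (a),

$$\sum_j\|X_j\|_F=\Big\langle Z',\sum_jX_j\Big\rangle\le C\sqrt R\,e_\omega+\sum_A|\langle Z',A\rangle|.$$

Finally, $\operatorname{Err}(F)\le\sum_j\|X_j\|_F+\sum_A\|A\|_F$. Combining these bounds with (11) proves (9). All series converge absolutely because $\Theta<\infty$. ∎

**Proof of Theorem 1.** Let $\mathcal E$ be the bracket in (2), and put $e_1=\|1_\omega(\hat Y-Y)-E\|_F$. Dividing $\mathcal L(F)\le\mathcal L(F^\circ)+\tau$ by $\lambda$ gives

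$$\frac{e_1^2}{2\lambda}+\Theta-W\le\mathcal E.$$

Hence $(\Theta-W)_+\le\mathcal E$. We also have $e_\omega\le e_1+\|E\|_F$ and $\sqrt R\|E\|_F\le\mathcal E$. By (8) and the arithmetic–geometric mean inequality,

$$\frac{e_1^2}{2\lambda}\le C\mathcal E+C\sqrt R\,e_1\le C\mathcal E+C^2R\lambda+\frac{e_1^2}{4\lambda}.$$

Thus $e_1^2/\lambda\le C\mathcal E$, and so $\sqrt R\,e_\omega\le R\lambda+e_1^2/\lambda+\mathcal E\le C\mathcal E$. Now (9) gives (2), and substituting the stated parameters gives (3). ∎

**Proof of Corollary 1.** Part (a) is (9) with $e_\omega=0$ and $(\Theta-W)_+\le\Xi$.

In part (b), neither $\Theta(F)$ nor $\operatorname{Err}(F)$ depends on $\gamma$, while $\Xi=W/\Gamma\to0$ as $\gamma\to\infty$. So (8) gives $\Theta(F)\ge W=\Theta(F^\circ)$. If equality holds, (9) gives $\operatorname{Err}(F)=0$. ∎

**Proof of Theorem 2.** *(a)* By (F4), there are intervals $J_i\subset[0,\infty)$ with $|J_i|\to0$ and unit vectors $d_i\in\operatorname{Ran}\Pi_{J_i}$ with $\|1_\omega d_i\|\to0$.

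Suppose that the $J_i$ stayed bounded along a subsequence. A further subsequence of the $d_i$ would then converge to a unit eigenfunction vanishing on $\omega$, which contradicts unique continuation. So any choice $k_i\in J_i$ tends to infinity, and

$$\|(\Delta+k_i^2)d_i\|\le|J_i|(2k_i+|J_i|)=o(k_i).$$

Take $d=d_i$ with $i$ large. The fields $\pm d$, with noise $\mp1_\omega d$, both produce the data $0$. They are at distance $2$ from each other.

*(b)* Let $u$ be a unit eigenfunction with $Hu=ku$. Choose a smooth $\chi$ of unit norm, supported in a small interior ball disjoint from $\omega$. Choose a smooth real $\zeta$ with $|\nabla\zeta|=1$ on that ball, for instance the distance to a nearby point. The terms of order $k^2$ cancel, so

$$\|(\Delta+k^2)(\chi e^{ik\zeta})\|\le C_2k,$$

with $C_2\ge1$ independent of $k\ge1$. Put $c=1/(2C_2)$ and $u'=u+c\varepsilon_0\chi e^{ik\zeta}$. Then $\frac12\le\|u'\|\le\frac32$, and the misfit of $u'$ is $\|(\Delta+k^2)u'\|/(k\|u'\|)\le\varepsilon_0$. The fields $u$ and $u'$ are as required.

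For the noise term, let $Y$ be a sum of $R$ eigenfunctions with high, separated wavenumbers, each of norm $e_0/\sqrt R$. The fields $\pm Y$ both produce the data $0$ under noise of norm at most $e_0$. For any factorization, the two values of $\operatorname{Err}$ add up to at least $2\sqrt R\,e_0$.

*(c)* Take an integer $s\ge2$. Put $\rho=c/s$, choose $\rho<\rho'<\pi/s$, and let $\omega=[0,\rho')$. Every ray meets $0\in\omega_\rho$. For a positive integer $K'\ge K$, let

$$Y(p)=\operatorname{Im}\Big[e^{iK'p}\Big(\frac{1-e^{isp}}2\Big)^{R-1}\Big]=2^{1-R}\sum_{j=0}^{R-1}(-1)^j\binom{R-1}j\sin\big((K'+js)p\big).$$

This field is $(K,c/\rho)$-separated, with $\varepsilon=0$ and $W=\sqrt{\pi/2}$. By orthogonality, $\|Y\|_F\ge W/\sqrt R$. On $\omega$ we have $|Y|\le\sin^{R-1}(s\rho'/2)$, which decays exponentially in $R$. So $\pm Y$ produce the same data under exponentially small noise, while every estimator has error at least $W/\sqrt R$ on one of them. ∎

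**Proof of Corollary 2.** With $\hat g(s)=\int g(t)e^{-ist}dt$, we have $y_\nu=\sum_jy_{\nu,j}$, where

$$y_{\nu,j}=(t_0/2\pi)^{1/2}\,\hat g\big(t_0(\nu-\Omega_j(H))\big)u_j.$$

Fix $\nu\in\mathcal B$, discard any zero components, and put $D_j=\Delta+k_j(\nu)^2$. The slice $y_\nu$ is a separated field with $T=1$, $\Gamma=vt_0$ and $W=\sum_j\|y_{\nu,j}\|$. By the Cauchy–Schwarz inequality,

$$K^2W\varepsilon^2=\sum_j\frac{\|D_jy_{\nu,j}\|^2}{\|y_{\nu,j}\|}\le\sum_j\|D_j^2y_{\nu,j}\|.$$

Corollary 1(a) therefore gives

$$\|\hat y_\nu-y_\nu\|\le C\sum_j\Big(\frac{vt_0}{K^2}\|D_j^2y_{\nu,j}\|+\frac{\|y_{\nu,j}\|}{vt_0}\Big).$$

For $\xi\in[K,2K]$ we have $|\xi^2-k_j(\nu)^2|\le4K|\Omega_j(\xi)-\nu|/v$. Expanding $u_j$ in eigenfunctions and applying Plancherel's theorem yields

$$\int_{\mathcal B}\|y_{\nu,j}\|^2d\nu\le\|u_j\|^2,\qquad\int_{\mathcal B}\|D_j^2y_{\nu,j}\|^2d\nu\le\Big(\frac{4K}{vt_0}\Big)^4\|g''\|_{L^2}^2\|u_j\|^2.$$

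Minkowski's inequality in $L^2(\mathcal B)$ completes the proof. ∎
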